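\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\bG}{\bm{G}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\uG}{\underline{\bm{G}}}
\newcommand{\uY}{\underline{\bm{Y}}}
\newcommand{\uZ}{\underline{\bm{Z}}}
\newcommand{\uy}{\underline{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sech}{sech}
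\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}
\DeclareMathOperator{\Risk}{\mathsf{Risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Memoryless Covariates Are Optimal in Community Detection\\ with Correlated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a given amount of covariate information can improve community detection from one or more degree-balanced stochastic block models with diverging degrees. The covariate may be an arbitrary random function of all the labels. We show that an optimal one is obtained by passing each label independently through a fixed channel and compressing the result. This gives a single-letter formula for the smallest error attainable with a given number of bits per node. The formula holds for any number of communities and networks and for any node-wise loss. For two symmetric communities and squared error, the optimal channel is binary symmetric. The proof extends the mutual information formula of Mayya and Reeves to dependent covariates, and then uses spatial coupling to prove a converse.
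\end{abstract}

\section{Introduction}

In the stochastic block model (SBM), each of $n$ nodes has a hidden label, and edges are drawn independently with probabilities determined by the labels of their endpoints \cite{holland}. When the degrees diverge and the signal-to-noise ratio stays fixed, the labels can be recovered only in part. The best possible accuracy is then described by a low-dimensional estimation problem in Gaussian noise \cite{dam,lm,rmv}.

Mayya and Reeves \cite{mr} extended this description to several networks observed together with covariates that are drawn independently for each node. Like Zhang, Moore and Zdeborov\'a \cite{zmz}, they found that a little covariate information can have a large effect. This raises the question of how large the effect can be. Suppose that we may obtain any $\rho$ nats per node of information about the labels. Which information should we ask for, and how accurate will we be?

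The known formulas evaluate one covariate model at a time and do not answer this question. The candidates include parity checks, further networks, high-dimensional features, and every other function of the $n$ labels. Classical converse arguments for source coding do not apply either, because a network is not a memoryless observation of the labels.

The contribution of this paper is an answer for the full model of \cite{mr}. We prove that:
\begin{enumerate}
\item the potential function of \cite{mr} determines the mutual information and the posterior marginals for dependent covariates, under an information stability condition alone (Theorem~\ref{thm:formula});
\item each such covariate can be replaced by a memoryless one that adds essentially no more information to the networks and is at least as good for every loss function at once (Theorem~\ref{thm:dom}); and
\item with no stability condition, the optimal trade-off between covariate information and error has a single-letter formula (Theorem~\ref{thm:rate}).
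\end{enumerate}
The model and earlier work are described in Section~\ref{sec:setup}, and the results are stated in Section~\ref{sec:results}. Section~\ref{sec:example} solves the case of two symmetric communities. The proofs are in Sections~\ref{sec:proof1}--\ref{sec:proof4}.

\textit{Notation}: Let $\psd$ be the cone of positive semi-definite $(k-1)\times(k-1)$ matrices, with Loewner order $\preceq$, identity $\Id$, and inner product $\ip{A}{B}=\tr(AB)$. Let $\cU=\{U:0\preceq U\preceq \Id\}$. Logarithms are natural. The information density is $\imath(\bX;O\mid W)=\log P(\bX\mid O,W)-\log P(\bX\mid W)$, and its mean is $I(\bX;O\mid W)$.

\section{Problem Formulation and Related Work}\label{sec:setup}

\subsection{Node labels and covariate information}

Fix a probability vector $p=(p_1,\dots,p_k)$ with positive entries. As in \cite{rmv,mr}, the communities are represented by points $\mu_1,\dots,\mu_k\in\mathbb{R}^{k-1}$ with $\sum_a p_a\mu_a=0$ and $\sum_a p_a\mu_a\mu_a^T=\Id$. The labels are $\bX=(X_1,\dots,X_n)^T$. In the standard model they are i.i.d.\ with law $p$, but we will also need other distributions. Distinct observations are always conditionally independent given $\bX$.

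Node $i$ comes with the output $Y_i$ of a fixed channel applied to $X_i$, and with a Gaussian covariate
\[
\tilde Y_i=S^{1/2}X_i+N_i,\qquad N_i\sim\mathcal{N}(0,\Id),\quad S\in\psd .
\]
We write $\uY_S$ for the collection of all pairs $(Y_i,\tilde Y_i)$, and $\uy_S$ for the pair attached to a single label $X$. Both covariates may be absent, that is, $Y_i$ may be constant and $S$ may be zero.

Our subject is an additional covariate $W$. It is drawn from an arbitrary conditional distribution given $\bX$, which may depend on $n$. We call $W$ \emph{memoryless} if $W=\bV=(V_1,\dots,V_n)$, where the $V_i$ are independent outputs of a fixed channel $P_{V\mid X}$.

A \emph{probe} is a channel from the labels to a finite set that has rational transition probabilities. Its $n$ independent outputs are denoted by $\bK$.

\begin{definition}
A sequence of pairs $(\bX,W)$ is \emph{regular} if the empirical distribution of the labels converges to $p$ in probability and, for every $S\in\psd$ and every probe, $\frac1n\imath(\bX;\uY_S,\bK\mid W)$ converges in probability to a constant.
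\end{definition}

This condition does not involve the networks. Memoryless covariates of i.i.d.\ labels are regular by the law of large numbers. Lemma~\ref{lem:decomp} below reduces arbitrary covariates to regular ones.

\subsection{Correlated networks}

The networks $\uG=(\bG_1,\dots,\bG_L)$ have independent edges given the labels, with
\[
G^\ell_{ij}\sim\mathrm{Ber}\Big(\frac{d_\ell}{n}+\frac{\sqrt{d_\ell(1-d_\ell/n)}}{n}\,X_i^TR_\ell X_j\Big),\qquad i<j .
\]
The symmetric matrices $R_\ell$ are fixed and known. They need not be definite, and they need not commute. The following assumption is in force throughout.

\begin{assumption}[Diverging degrees]
For each $\ell$, $\min\{d_\ell,n-d_\ell\}\to\infty$.
\end{assumption}

The networks enter the formulas through
\[
\Phi(U)=\sum_{\ell=1}^L R_\ell UR_\ell,\qquad \Gamma(U)=\tfrac14\ip{U}{\Phi(U)} .
\]
The map $\Phi$ is self-adjoint and order preserving. Hence $\Gamma(U)\ge0$ whenever $U\succeq0$ or $U\preceq0$.

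\subsection{Performance metrics}

Let $\pi_i(O)$ be the posterior probability vector of $X_i$ given an observation $O$. For a continuous function $\varphi$ on the probability simplex, define
\[
\Risk_\varphi(O)=\frac1n\sum_{i=1}^n\E\,\varphi(\pi_i(O)),\qquad
\MMSE(\bX\mid O)=\frac1n\sum_{i=1}^n\E\cov(X_i\mid O).
\]
We call $\varphi$ a \emph{loss} if it is also concave. In that case more data can only lower the risk. The choice $\varphi(\pi)=1-\max_a\pi_a$ gives the optimal misclassification rate. The choices $\varphi(\pi)=\var_\pi(c^TX)$, for $c\in\mathbb{R}^{k-1}$, give the MMSE matrix.

\subsection{Relation to prior work}

For memoryless covariates and definite $R_\ell$, Mayya and Reeves \cite{mr} proved an upper bound on the mutual information. Exact formulas for the corresponding Gaussian models were then obtained by Reeves \cite{reeves} and by Chen, Mourrat and Xia \cite{cmx}. Further formulas and sharp thresholds for multi-view models appear in \cite{yls,ghl,ysl}.

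Some dependent priors have also been treated. Aubin et al.\ \cite{aubin} consider generative priors in rank one. The theorem of \cite{cmx} allows a general prior, provided that the free energy concentrates and the limit for the linear Gaussian channel is continuously differentiable. Smoothness is not needed when the interaction is convex \cite{cx}. Neither hypothesis is available when one optimizes over all covariates; parity checks, for example, produce corners. Our proof of Theorem~\ref{thm:formula}(i) uses the convexity and gradient monotonicity ideas of \cite{cmx}. It removes the smoothness hypothesis and requires concentration only for memoryless channels.

Particular forms of side information are studied in \cite{zmz,kms,saad,contextual}. The choice of which labels to reveal is studied for exact recovery in \cite{gadde}, and by methods of statistical physics in \cite{csz}. In those two works the choice may depend on the network, which we do not allow, but only labels of single nodes can be requested.

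In the language of source coding, Theorem~\ref{thm:rate} solves the Wyner--Ziv problem \cite{wz} when the side information at the decoder is a collection of networks. For general sources with memory, the known characterization is a multi-letter one \cite{im}. Lossless compression of data on block models is considered in \cite{aav}. Our auxiliary variable and our coding scheme are of the classical kind. The main new step is a comparison principle for global minimizers of the potential (Lemma~\ref{lem:compare}). Its proof borrows the shift argument for spatially coupled recursions from \cite{yjnp,kru}. We are not aware of an earlier result like Theorem~\ref{thm:dom} or~\ref{thm:rate}, even for one network with two communities.

\section{Formulas for Mutual Information and Optimal Error}\label{sec:results}

\subsection{Mutual information with dependent covariates}

For a regular sequence, define
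\[
\cI(S)=\lim_{n\to\infty}\frac1nI(\bX;\uY_S\mid W),\qquad M(S)=\lim_{S'\downarrow S}2\nabla\cI(S').
\]
The function $\cI$ is concave but may have corners. Here and below, $S'\downarrow S$ means that $S'\to S$ through points $S'\succ S$ at which the function in question is differentiable. The limit $M(S)$ exists by Lemma~\ref{lem:least}. The potential of \cite{mr} is
\[
\cF_S(U)=\cI\big(S+\Phi(\Id-U)\big)+\Gamma(U),\qquad U\in\cU .
\]
We call $U\in\cU$ a \emph{fixed point} if $U=M(S+\Phi(\Id-U))$, and we set
\[
\cJ(S)=\min\{\cF_S(U): U\text{ is a fixed point}\}.
\]
The minimum is attained. If every $R_\ell$ is definite, it equals the minimum over all of $\cU$ (Lemma~\ref{lem:potential}).

\begin{theorem}\label{thm:formula}
Let $(\bX,W)$ be regular and let $S\in\psd$.
\begin{enumerate}
\item[(i)] $\frac1n\imath(\bX;\uY_S,\uG\mid W)\to\cJ(S)$ in $L^1$. In particular, $\frac1nI(\bX;\uY_S,\uG\mid W)\to\cJ(S)$.
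\item[(ii)] Among the minimizing fixed points there is a least one, $U_*(S)$. It equals $\lim_{S'\downarrow S}2\nabla\cJ(S')$.
\item[(iii)] Suppose that $S\succ0$ and that $\cJ$ is differentiable at $S$, as is the case for almost every $S$. Let $A=S+\Phi(\Id-U_*(S))$. Then $\MMSE(\bX\mid W,\uY_S,\uG)\to U_*(S)$ and, for every continuous $\varphi$,
\[
\lim_{n\to\infty}\Risk_\varphi(W,\uY_S,\uG)=\lim_{n\to\infty}\Risk_\varphi(W,\uY_A).
\]
\end{enumerate}
\end{theorem}

\subsection{Optimality of memoryless covariates}

Fix $S\in\psd$. For a channel $P_{V\mid X}$ and $X\sim p$, the functions above are the single-letter quantities
\[
\cI_V(B)=I(X;\uy_B\mid V),\qquad M_V(B)=\E\cov(X\mid V,\uy_B).
\]
Let $\cJ_V$ be the corresponding minimum, let $U_V$ be the least minimizing fixed point, and put $A_V=S+\Phi(\Id-U_V)$. Define
\begin{equation}\label{eq:HD}
\cH(V)=H(X\mid V,\uy_{A_V})-\Gamma(U_V),\qquad D_\varphi(V)=\E\,\varphi\big(P(X=\cdot\mid V,\uy_{A_V})\big).
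\end{equation}
Note that $\cH(V)=H(X\mid V)-\cJ_V(S)$. For i.i.d.\ labels, Theorem~\ref{thm:formula} gives
\begin{equation}\label{eq:operational}
\cH(V)=\lim_{n\to\infty}\frac1nH(\bX\mid\bV,\uY_S,\uG),\qquad
D_\varphi(V)=\lim_{S'\downarrow S}\lim_{n\to\infty}\Risk_\varphi(\bV,\uY_{S'},\uG).
\end{equation}

\begin{theorem}\label{thm:dom}
Let $(\bX,W)$ be regular and let $\epsilon>0$. There is a channel $P_{V\mid X}$ with finitely many outputs such that
\[
\cH(V)\ge\lim_{n\to\infty}\frac1nH(\bX\mid W,\uY_S,\uG)-\epsilon
\]
and, for all losses $\varphi$ simultaneously,
\[
D_\varphi(V)\le\liminf_{n\to\infty}\Risk_\varphi(W,\uY_S,\uG).
\]
In particular, $U_V\preceq\MMSE(\bX\mid W,\uY_S,\uG)+o(1)\,\Id$.
\end{theorem}

Thus $\bV$ leaves as much entropy in the labels as $W$ does, up to $\epsilon$ per node, and yet it is at least as useful for every node-wise task.

\subsection{The trade-off between information and error}

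Let the labels be i.i.d.\ and fix a loss $\varphi$. For $\rho>0$ define
\begin{align*}
D_n(\rho)&=\inf\{\Risk_\varphi(W,\uY_S,\uG): W\text{ takes at most }e^{n\rho}\text{ values}\},\\
\bar D_n(\rho)&=\inf\{\Risk_\varphi(W,\uY_S,\uG): I(\bX;W\mid\uY_S,\uG)\le n\rho\}.
\end{align*}
Both infima are over all conditional distributions of $W$ given $\bX$. Let $\cH_0$ be the value of $\cH(V)$ for a constant $V$. The \emph{rate} of a channel is $r(V)=\cH_0-\cH(V)\ge0$. Define
\[
D^*(\rho)=\inf\{D_\varphi(V): V\text{ has finitely many values and }r(V)<\rho\}.
\]

\begin{theorem}\label{thm:rate}
For every loss and every $\rho>0$,
\[
D^*(\rho+)\le\liminf_{n\to\infty}D_n(\rho)\le\limsup_{n\to\infty}D_n(\rho)\le D^*(\rho).
\]
Moreover, $\bar D_n(\rho)$ converges to the value at $\rho$ of the lower convex envelope of $D^*$.
\end{theorem}

Since $D^*$ is monotone, $D_n(\rho)\to D^*(\rho)$ for all but countably many $\rho$. The second statement bounds the benefit of any further data source that is conditionally independent of the networks, in terms of its mutual information alone. No model for that source is needed.

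\section{Example: Two Symmetric Communities}\label{sec:example}

Let the labels be uniform on $\{\pm1\}$, let $\uY_S$ be absent, and let the loss be the squared error. Put $\lambda=\sum_\ell R_\ell^2>0$, so that the Kesten--Stigum threshold is $\lambda=1$. For $\theta=\tanh b\in[0,1]$, let $V_\theta$ equal $X$ with probability $(1+\theta)/2$ and $-X$ otherwise. Its MMSE function is
\begin{equation}\label{eq:m}
m(b,s)=e^{-s/2}\sech(b)\,\E\sech(b+\sqrt s\,N),\qquad N\sim\mathcal N(0,1).
\end{equation}

\begin{corollary}\label{cor:two}
In this setting, $D^*(\rho)=\inf\{U_{V_\theta}:\theta\in[0,1],\ r(V_\theta)<\rho\}$. For $\theta>0$, the number $U_{V_\theta}$ is the only solution in $[0,1]$ of $u=m(b,\lambda(1-u))$. As $\rho\to0$,
\[
1-D^*(\rho)\sim\frac{2\rho}{1-\lambda}\quad\text{if }\lambda<1,\qquad\qquad 1-D^*(\rho)\sim\sqrt{2\rho}\quad\text{if }\lambda=1 .
\]
\end{corollary}

So the best covariate gives every node an equally noisy copy of its label. For $\lambda\le1$ and small budgets, revealing a random fraction of the labels needs $2\log2\approx1.39$ times the optimal rate to reach the same error.

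\section{Conclusion}

The formula of \cite{mr} was derived for covariates that are independent across nodes. We have shown that optimizing it over the covariate channel gives the limit for all covariates, whatever their dependence.

Three questions are not addressed here. The first is whether memoryless covariates remain optimal at bounded degree. The second is the best trade-off when the covariate may be an arbitrary function of both the labels and the networks. The third is which part of the trade-off can be reached in polynomial time, since our decoder uses exhaustive search.

\section{Proof of Theorem~\ref{thm:formula}}\label{sec:proof1}

\subsection{Preliminaries}

Any information density satisfies $P(\imath\le-u)\le e^{-u}$. If $T$ takes at most $N$ values, then $P(-\log P(T\mid O)\ge\log N+u)\le e^{-u}$. Consequently,
\begin{equation}\label{eq:tails}
\E|\imath|\le\E\,\imath+2,\qquad \E\big(-\log P(T\mid O)-\log N\big)_+\le1 .
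\end{equation}
It also follows that $\frac1n\imath(\bX;O\mid W)$ is within $2/n$ in $L^1$ of a variable with values in $[0,\log k]$. For these densities, convergence in probability and in $L^1$ are therefore the same.

Let $\uZ_t$ consist of the matrices $\bZ_\ell=\sqrt{t/n}\,\bX R_\ell\bX^T+\bm\xi_\ell$. The $\bm\xi_\ell$ are independent symmetric Gaussian matrices, with variance $1$ off the diagonal and $2$ on it. For any distribution of $\bX$, the function $f_n(S,t)=\frac1nI(\bX;O)$ with $O=(\uY_S,\uZ_t)$ is jointly concave, and
\begin{equation}\label{eq:immse}
\nabla_Sf_n=\frac12\MMSE(\bX\mid O),\qquad
\partial_tf_n=\frac1{4n^2}\sum_{\ell,i,j}\E\var(X_i^TR_\ell X_j\mid O);
\end{equation}
see \cite{rpd} and \cite[Section~2]{cmx}. In particular, $f_n$ is Lipschitz uniformly in $n$ and in the distribution. These facts persist after conditioning on other observations. We will often use that if concave functions converge, then their supergradients converge at each interior point where the limit is differentiable.

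The next lemma is a version of \cite[Proposition~3.9]{cmx}.

\begin{lemma}\label{lem:least}
Let $(\bX,W)$ be regular, and suppose that $\frac1nI(\bX;\uY_S,O\mid W)\to f(S)$ on $\psd$ for some observation $O$. Then $\nabla^+f(S)=\lim_{S'\downarrow S}\nabla f(S')$ exists, lies in $\frac12\cU$, is order reversing in $S$, and is the least supergradient of $f$ at $S$.
\end{lemma}

\begin{proof}
Where it exists, $2\nabla f$ is a limit of MMSE matrices. So it lies in $\cU$ and is order reversing. If $S_1\succ S$, then every $S'$ close enough to $S$ satisfies $S'\preceq S_1$. Hence the limit exists by monotonicity and is order reversing. As a limit of gradients it is a supergradient.

Let $Q$ be any supergradient at $S$ and let $B\succ0$. Choose points of differentiability $S+\epsilon B_\epsilon$ with $B_\epsilon\to B$ as $\epsilon\to0$. Concavity gives $\ip{Q-\nabla f(S+\epsilon B_\epsilon)}{B_\epsilon}\ge0$. Thus $\ip{Q-\nabla^+f(S)}{B}\ge0$ for every $B\succ0$.
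\end{proof}

As in \cite{mr}, introduce the conjugate $\cI^*(U)=\sup_{B\succeq0}\{\cI(B)-\frac12\ip BU\}$. On $\cU$ it is convex, lower semicontinuous and bounded. Since $\frac12M(B)$ is a supergradient of $\cI$ at $B$,
\begin{equation}\label{eq:dual}
\min_{U\in\cU}\Big\{\cI^*(U)+\tfrac12\ip BU\Big\}=\cI(B),\quad\text{and the minimum is attained at }U=M(B).
\end{equation}
Define
\[
\cG_S(U)=\cI^*(U)+\tfrac12\ip SU+\Gamma(\Id)-\Gamma(\Id-U).
\]

\begin{lemma}\label{lem:potential}
We have $\cJ(S)=\min_{\cU}\cG_S$. The functions $\cG_S$ and $\cF_S$ agree on fixed points, and every minimizer of $\cG_S$ of smallest trace is a fixed point. Moreover,
\begin{equation}\label{eq:comparable}
\cJ(S)\le\cF_S(U)\quad\text{whenever $U\in\cU$ and $M(S+\Phi(\Id-U))$ are comparable.}
\end{equation}
If every $R_\ell$ is definite, then $\cJ(S)\le\cF_S(U)$ for all $U\in\cU$.
\end{lemma}

\begin{proof}
Given $U\in\cU$, let $B=S+\Phi(\Id-U)$ and $U'=M(B)$. Using \eqref{eq:dual} and expanding the quadratic form $\Gamma$, we get
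\begin{equation}\label{eq:GF}
\cG_S(U')+\Gamma(U-U')=\cF_S(U)\le\cG_S(U).
\end{equation}
In particular, $\cG_S=\cF_S$ on fixed points.

Suppose that $U$ minimizes $\cG_S$. By first-order optimality, $U$ also minimizes the convex function in \eqref{eq:dual}. So $U/2$ is a supergradient of $\cI$ at $B$, and $U'\preceq U$ by Lemma~\ref{lem:least}. Then $\Gamma(U-U')\ge0$, and \eqref{eq:GF} shows that $U'$ is a minimizer too. If $U$ has smallest trace, then $U'=U$. This proves that $\cJ(S)=\min_{\cU}\cG_S$.

The last two claims follow from \eqref{eq:GF}, since $\Gamma(U-U')\ge0$ in both cases.
\end{proof}

The following form of channel universality is known \cite{dam,kxz,rmv}. We include the proof because we need uniformity in the distribution of the labels.

\begin{lemma}\label{lem:univ}
Uniformly over all distributions of $\bX$, we have $|I(\bX;\uG)-I(\bX;\uZ_1)|=o(n)$.
\end{lemma}

\begin{proof}
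We may replace one network at a time and condition on the others, so let $L=1$. Put $\delta=d(1-d/n)$, which tends to infinity. For a pair $e=\{i,j\}$ let $g_e=(G_e-d/n)\sqrt{n/\delta}$ and $z_e(x)=x_i^TRx_j/\sqrt n$. Up to a term that does not depend on $x$, the log-likelihood is $\Lambda(x)=\sum_e\log(1+g_ez_e(x))$, and
\[
I(\bX;\bG)=-\E\log\sum_xP(x)e^{\Lambda(x)-\Lambda(\bX)} .
\]
Given $\bX$, the $g_e$ are independent, with mean $z_e(\bX)$, variance $1+O(\delta^{-1/2})$ and third absolute moment $O(\sqrt{n/\delta})$. Also $|g_ez_e(x)|=O(\delta^{-1/2})$. Bernstein's inequality and a union bound over the $k^n$ values of $x$ give
\[
\E\max_x\Big|\sum_e(g_e^2-1)z_e(x)^2\Big|=O(n/\sqrt\delta).
\]
By Taylor expansion, we may therefore replace $\Lambda(x)$ by $\sum_e(g_ez_e(x)-\frac12z_e(x)^2)$ at a cost $O(n/\sqrt\delta)$.

After this replacement, the $j$-th derivative of the logarithm with respect to $g_e$ is $O(n^{-j/2})$. Lindeberg's method then replaces each $g_e$ by a $\mathcal N(z_e(\bX),1)$ variable, at a total cost $O(n/\sqrt\delta)$. Finally, the diagonal of $\bZ$ carries $O(1)$ information.
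\end{proof}

\subsection{Decomposition of an arbitrary covariate}

Call an observation \emph{basic} if it has the form $(\uY_S,\bK,\uZ_t)$ or $(\uY_S,\bK,\uG)$ for fixed $S$, $t$ and a fixed probe. Call a sequence of distributions of $\bX$ \emph{concentrated} if the empirical distribution of the labels tends to $p$ in probability and $\E|\imath(\bX;O)-I(\bX;O)|=o(n)$ for every basic $O$. There are countably many probes and the mutual informations are uniformly Lipschitz in $S$. So every concentrated sequence has a subsequence that is regular, with constant $W$.

\begin{lemma}\label{lem:decomp}
Let $(\bX,W)$ be any sequence in which the empirical distribution of the labels tends to $p$ in probability. There is a function $T$ of $(\bX,W)$ with $e^{o(n)}$ values such that $W'=(W,T)$ has the following properties.
\begin{enumerate}
\item[(a)] For every basic $O$, the function $\psi(w)=I(\bX;O\mid W'=w)$ satisfies $\E|\imath(\bX;O\mid W)-\psi(W')|=o(n)$.
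\item[(b)] There are sets $\cA_n$ with $P(W'\in\cA_n)\to1$ such that, for every choice of $w_n\in\cA_n$, the distributions of $\bX$ given $W'=w_n$ are concentrated.
\end{enumerate}
\end{lemma}

\begin{proof}
Increasing $(S,t)$ by $(B,s)$ amounts to adding an independent Gaussian observation. By \eqref{eq:tails}, this changes the information density by $O(n\|B\|+ns)+2$ in $L^1$, for any distribution of the labels. So it suffices to treat the countable list $O_1,O_2,\dots$ of basic observations with rational $(S,t)$.

We claim that $\E\var(\imath(\bX;O_j\mid W)\mid\bX,W)=O(n)$. Apply the Efron--Stein inequality to the conditionally independent parts of $O_j$.
\begin{itemize}
\item Deleting $(Y_i,\tilde Y_i,K_i)$ changes the density by a difference of two terms of the form $\log P(X_i\mid\cdot\,)$. Each has second moment bounded by a constant that depends only on $k$.
\item With $\delta$ as in the proof of Lemma~\ref{lem:univ}, each edge indicator has variance $O(\delta/n)$, and flipping it changes the density by $O(\delta^{-1/2})$.
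\item The density is $O(\sqrt n)$-Lipschitz in the noise matrices $\bm\xi_\ell$, so the Gaussian Poincar\'e inequality applies.
\end{itemize}
Each group contributes $O(n)$, which proves the claim.

Let $\gamma_j=\frac1n\E[\imath(\bX;O_j\mid W)\mid\bX,W]$. Then $0\le\gamma_j\le-\frac1n\log P(\bX\mid W)$, so $\E(\gamma_j-\log k)_+\le1/n$. Let $T$ record $\min\{\gamma_j,\log k\}$ to precision $1/n$ for all $j\le\sqrt n$. Then $T$ has $e^{o(n)}$ values, and $\imath(\bX;O_j\mid W)$ is within $o(n)$ in $L^1$ of a function of $T$. Also,
\[
\imath(\bX;O_j\mid W)-\imath(\bX;O_j\mid W')=\imath(T;O_j\mid W)
\]
has $L^1$ norm $o(n)$ by \eqref{eq:tails}. Hence both densities are within $o(n)$ in $L^1$ of $\E[\imath(\bX;O_j\mid W')\mid W']$. This proves (a). Part (b) follows from Markov's inequality and a diagonal argument.
\end{proof}

\subsection{Proof of parts (i) and (ii)}

First suppose that $W$ is constant, that the distributions are concentrated, and that $f_n(\cdot,0)\to\cI$. Let $f$ be any subsequential limit of $f_n$. We claim that at every interior point $(S,t)$ where $f$ is differentiable,
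\begin{equation}\label{eq:hj}
\partial_tf=\Gamma(\Id)-\Gamma(\Id-U),\qquad\text{where }U=2\nabla_Sf .
\end{equation}

Let $O=(\uY_S,\uZ_t)$, $\hat X_i=\E[X_i\mid O]$ and $\hat U=\frac1n\sum_i\cov(X_i\mid O)$. By \eqref{eq:immse}, $\E\hat U\to U$. Let $O'$ consist of new Gaussian covariates with matrix $\epsilon B\succeq0$. By concentration, $\frac1n\imath(\bX;O'\mid O)$ tends to $f(S+\epsilon B,t)-f(S,t)$ in $L^1$. Its conditional mean given $O$ is at most $\frac\epsilon2\ip B{\hat U}$, by concavity and \eqref{eq:immse}. Letting $\epsilon\to0$, we find that $\ip B{\hat U}\ge\ip BU-o(1)$ in probability. Since $\hat U$ is bounded and its mean tends to $U$, it follows that $\hat U\to U$ in probability. Hence $\frac1n\sum_i\hat X_i\hat X_i^T\to\Id-U$ in probability.

Next, revealing the label of one uniformly chosen node changes $f_n$ by at most $(\log k)/n$. The MMSE matrix with this extra observation therefore also tends to $U$. This means that
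\[
\frac1{n^2}\sum_{i,j}\E\big\|\E[X_j\mid O,X_i]-\hat X_j\big\|^2\to0,
\qquad\text{and so}\qquad
\frac1{n^2}\sum_{i,j}\E\|\cov(X_i,X_j\mid O)\|^2\to0 .
\]
Now \eqref{eq:immse} gives $\partial_tf_n=\E\,\Gamma(\frac1n\bX^T\bX)-\E\,\Gamma(\frac1n\sum_i\hat X_i\hat X_i^T)+o(1)$, which proves \eqref{eq:hj}.

By concavity and \eqref{eq:hj}, every such point satisfies
\begin{equation}\label{eq:tangent}
f(S_1,t_1)\le f(S,t)+\tfrac12\ip U{S_1-S}+(t_1-t)\big(\Gamma(\Id)-\Gamma(\Id-U)\big)\quad\text{for all }(S_1,t_1).
\end{equation}
Fix $S_0\in\psd$. In \eqref{eq:tangent}, take $t_1=0$, optimize over $S_1$, and let $(S,t)\to(S_0,1)$. This gives $f(S_0,1)\ge\min_{\cU}\cG_{S_0}=\cJ(S_0)$.

For the reverse bound, take $(S_1,t_1)=(S_0,1)$ and let $(S,t)\to(B',0)$, where $B'\succ0$ is a point of differentiability of $\cI$. Every limit point of $U/2$ is a supergradient of $\cI$ at $B'$, so $U\to2\nabla\cI(B')$. Letting $B'\downarrow B$ and using \eqref{eq:dual}, we get $f(S_0,1)\le\cG_{S_0}(M(B))$ for every $B\in\psd$. By Lemma~\ref{lem:potential}, some minimizer of $\cG_{S_0}$ has the form $M(B)$. Therefore $f(S_0,1)=\cJ(S_0)$. By Lemma~\ref{lem:univ}, applied conditionally on $\uY_{S_0}$, we conclude that $\frac1nI(\bX;\uY_{S_0},\uG)\to\cJ(S_0)$.

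Now let $(\bX,W)$ be any regular sequence and apply Lemma~\ref{lem:decomp}. By (a) and regularity, we can shrink $\cA_n$ so that $\frac1nI(\bX;\uY_B\mid W'=w_n)\to\cI(B)$ for all choices $w_n\in\cA_n$ and all rational $B$, and hence for all $B$. The case just treated shows that $\frac1nI(\bX;\uY_S,\uG\mid W'=w)\to\cJ(S)$ uniformly over $w\in\cA_n$. Part (i) follows from (a).

For (ii), Lemma~\ref{lem:least} now applies to $\cJ$. Put $U_*=2\nabla^+\cJ$. If $U$ minimizes $\cG_S$, then $U/2$ is a supergradient of $\cJ$ at $S$, and so $U\succeq U_*(S)$. For the same reason,
\begin{equation}\label{eq:unique}
\text{$U_*(S)$ is the only minimizer of $\cG_S$ if $S\succ0$ and $\cJ$ is differentiable at $S$.}
\end{equation}
Letting $S'\downarrow S$ and using lower semicontinuity, we see that $U_*(S)$ is a minimizer for every $S$. It is the least one, so it is a fixed point by Lemma~\ref{lem:potential}.

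\subsection{Proof of part (iii)}

The MMSE matrix converges by \eqref{eq:immse} and part (i). Write $U_*=U_*(S)$.

We first show that $\cI$ is differentiable at $A$. The matrices $U_\delta=U_*(S-\delta\Id)$ satisfy $U_\delta\succeq U_*$ and tend to $U_*$ as $\delta\to0$. Their fixed point equation gives $U_\delta\succeq M(A-\delta\Id)$. If $U/2$ is a supergradient of $\cI$ at $A$, then $U\succeq M(A)=U_*$ by Lemma~\ref{lem:least}, and $\tr U\le\tr M(A-\delta\Id)\le\tr U_\delta$ by concavity. Thus $U=U_*$, and the supergradient is unique.

Fix a rational vector $\kappa\in(0,1)^k$ and a rational $\eta\in(0,1)$. Consider the probe that outputs an erasure with probability $1-\eta$, and otherwise outputs a $\mathrm{Ber}(\kappa_a)$ bit when its input is $\mu_a$. Let
\[
\varphi_\kappa(\pi)=h_2(\pi^T\kappa)-\sum_a\pi_ah_2(\kappa_a),
\]
where $h_2$ is the binary entropy. This function is concave. For any observation $O$, the chain rule gives
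\begin{equation}\label{eq:probe}
\eta\Risk_{\varphi_\kappa}(O,\bK)\le\frac1nI(\bX;\bK\mid O)\le\eta\Risk_{\varphi_\kappa}(O).
\end{equation}

From now on $O$ is either $(W,\uY_S,\uG)$ or $(W,\uY_A)$. Let $O^+$ consist of $O$, $\bK$, and new Gaussian covariates with matrix $\epsilon\Id$. Conditioning on the added data changes the per-node mutual information by $O(\eta+\epsilon)$, uniformly in the Gaussian parameter of $O$. Since $\cJ$ is differentiable at $S$ and $\cI$ is differentiable at $A$, the resulting change of the MMSE matrix vanishes as $n\to\infty$ and then $\eta,\epsilon\to0$. The posterior means are thus close in mean square. The posterior probability of $\mu_a$ equals $p_a(1+\mu_a^T\hat X_i)$, where $\hat X_i$ is the posterior mean. Hence
\begin{equation}\label{eq:robust}
\lim_{\eta,\epsilon\to0}\limsup_{n\to\infty}\big|\Risk_{\varphi_\kappa}(O^+)-\Risk_{\varphi_\kappa}(O)\big|=0 .
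\end{equation}

The sequence $(\bX,(W,\bK))$ is regular, because two probes together form a probe. Mark its quantities with a superscript $\eta$, and let $c=\lim\frac1nI(\bX;\bK\mid W)$. Part (i) and the chain rule give
\begin{align*}
\alpha&:=\lim\tfrac1nI(\bX;\bK\mid W,\uY_S,\uG)=c+\cJ^\eta(S)-\cJ(S),\\
\beta(B)&:=\lim\tfrac1nI(\bX;\bK\mid W,\uY_B)=c+\cI^\eta(B)-\cI(B).
\end{align*}
Since $M^\eta\preceq M$, \eqref{eq:comparable} gives both $\cJ^\eta(S)\le\cF^\eta_S(U_*)$ and $\cJ(S)\le\cF_S(U_*^\eta)$. With $A^\eta=S+\Phi(\Id-U^\eta_*)$, these inequalities read
\[
\beta(A^\eta)\le\alpha\le\beta(A).
\]
As $|\cJ^\eta-\cJ|\le\eta$, we have $U_*^\eta\to U_*$ when $\eta\to0$. So $A^\eta\preceq A+\epsilon\Id$ once $\eta$ is small enough in terms of $\epsilon$. The function $\beta$ is nonincreasing. Therefore \eqref{eq:probe} gives, for both choices of $O$,
\[
\limsup_{n\to\infty}\Risk_{\varphi_\kappa}(O^+)\le\frac\alpha\eta\le\liminf_{n\to\infty}\Risk_{\varphi_\kappa}(O).
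\]
By \eqref{eq:robust}, the two sequences $\Risk_{\varphi_\kappa}(O)$ converge to the same limit.

Finally, consider the law of $\pi_i(O)$ for a uniformly chosen $i$. All its limit points, for either choice of $O$, have mean $p$ and give the same integral to every $\varphi_\kappa$. By continuity this holds for all real $\kappa\in(0,1)^k$. The derivatives of $h_2$ at $1/3$ of order at least two are all nonzero. Differentiating in $\kappa$ at $(1/3,\dots,1/3)$ thus shows that the limit points have the same moments. So they coincide, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dom}}\label{sec:proof2}

The chain rule will produce a memoryless covariate whose MMSE function is better than that of $W$, but only below the operating point $A$. This shows that the new potential has a good fixed point. It does not show that the global minimizer is good. The next lemma does so.

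\begin{lemma}[Comparison]\label{lem:compare}
Let $(\bX,W)$ be regular, let $S\succ0$ be a point of differentiability of $\cJ$, and put $U_*=U_*(S)$ and $A=S+\Phi(\Id-U_*)$. If a channel $P_{V\mid X}$ satisfies
\[
M_V(B)\preceq M(B)\qquad\text{for all }S\preceq B\preceq A,
\]
then $U_V\preceq U_*$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $[-\frac12,\frac12]$ and let $\tau=\chi*\chi$. For a profile $u:\mathbb{R}\to\cU$, put
\[
B_u(x)=S+\Phi\big(\Id-(\tau*u)(x)\big).
\]
We run a spatially coupled recursion for each of the two covariates.

\emph{Step 1: the recursion for $V$ converges to $U_V$.} Set $v_j(x)=U_V$ for $x<0$ and all $j$. For $x\ge0$ set
\[
v_0(x)=0,\qquad v_{j+1}(x)=M_V(B_{v_j}(x)).
\]
By induction, $v_j\preceq v_{j+1}\preceq U_V$ and each $v_j$ is nonincreasing in $x$. Since $M_V$ is continuous, the limit $v$ satisfies $v=M_V(B_v)$ on $[0,\infty)$, and $U'=v(+\infty)$ is a fixed point for $V$ with $U'\preceq U_V$.

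The function $B_v$ is continuously differentiable, with $B_v'\succeq0$. Also $M_V(B_v)\preceq v$ on the whole line. Therefore
\begin{align*}
\cI_V(B_v(+\infty))-\cI_V(B_v(-\infty))
&=\frac12\int\ip{M_V(B_v)}{B_v'}\,\dd x\ \le\ \frac12\int\ip{v}{B_v'}\,\dd x\\
&=-\frac12\lim_{N\to\infty}\int_{-N}^N\int_{\mathbb R}\tau'(x-y)\ip{v(x)}{\Phi(v(y))}\,\dd y\,\dd x .
\end{align*}
The part of the double integral with $|y|\le N$ vanishes, because $\tau'$ is odd and $\Phi$ is self-adjoint. The part with $y>N$ tends to $\frac12\ip{U'}{\Phi(U')}$, and the part with $y<-N$ tends to $-\frac12\ip{U_V}{\Phi(U_V)}$. So the last line equals $\Gamma(U_V)-\Gamma(U')$.

This says that the potential for $V$ is no larger at $U'$ than at $U_V$. Since $U_V$ is the least minimizing fixed point, $U'=U_V$. Hence $v\equiv U_V$.

\emph{Step 2: the recursion for $W$ stays above the one for $V$.} Fix $N>1$. Set $u_j(x)=\Id$ for $x\notin[0,N]$ and all $j$. For $x\in[0,N]$ set
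\[
u_0(x)=U_*,\qquad u_{j+1}(x)=M(B_{u_j}(x)).
\]
By induction, $U_*\preceq u_j\preceq u_{j+1}$, and therefore $S\preceq B_{u_j}\preceq A$. Clearly $u_0\succeq v_0$. If $u_j\succeq v_j$, then on $[0,N]$ the hypothesis gives
\[
u_{j+1}=M(B_{u_j})\succeq M_V(B_{u_j})\succeq M_V(B_{v_j})=v_{j+1}.
\]
So the limit $u=\lim_ju_j$ satisfies $u\succeq U_V$ everywhere.

\emph{Step 3: the recursion for $W$ decreases an energy.} Write
\[
g(U):=\cG_S(U)-\cG_S(\Id)=c(U)-\Gamma(\Id-U),\qquad c(U)=\cI^*(U)-\cI^*(\Id)-\tfrac12\ip S{\Id-U}.
\]
The function $c$ is convex, bounded and lower semicontinuous on $\cU$, and $c(\Id)=0$. For profiles equal to $\Id$ outside $[0,N]$, define
\[
\cE(u)=\int\big[c(u)-\Gamma(\Id-\chi*u)\big]\,\dd x .
\]
With $\Delta=u_{j+1}-u_j\succeq0$, expanding the quadratic term gives
\[
\cE(u_{j+1})-\cE(u_j)=\int_0^N\Big[\cI^*(u_{j+1})-\cI^*(u_j)+\tfrac12\ip{B_{u_j}}{\Delta}\Big]\dd x-\int\Gamma(\chi*\Delta)\,\dd x .
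\]
The first integrand is nonpositive by \eqref{eq:dual}, and $\Gamma(\chi*\Delta)\ge0$. So the energy does not increase, and Fatou's lemma gives
\[
\cE(u)\le\cE(u_0)=Ng(U_*)+O(1).
\]
On the other hand, Jensen's inequality for $c$ and Step 2 give
\[
\cE(u)\ge\int g(\chi*u)\,\dd x\ge N\min\{g(U):U\in\cU,\ U\succeq U_V\}-O(1).
\]
The error terms do not depend on $N$. Letting $N\to\infty$, we find a minimizer of $\cG_S$ that dominates $U_V$. By \eqref{eq:unique}, this minimizer is $U_*$.
\end{proof}

We also need to pass to finite alphabets, for which we use a standard upgrading construction (compare \cite{tv}). A superscript indicates the value of $S$ at which \eqref{eq:HD} is evaluated.

\begin{lemma}\label{lem:finite}
For every channel $P_{V\mid X}$ and all $S'\succ S$, there is a channel $P_{V'\mid X}$ with finitely many outputs such that $\cH^S(V')\ge\cH^S(V)-\tr(S'-S)$ and, for every loss and i.i.d.\ labels,
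\[
D^S_\varphi(V')\le D^{S'}_\varphi(V),\qquad\limsup_{n\to\infty}\Risk_\varphi(\bV',\uY_S,\uG)\le D^S_\varphi(V).
\]
\end{lemma}

\begin{proof}
Let $V_1$ consist of $V$ and a Gaussian covariate with matrix $S'-S$. Then $I(X;V_1\mid V)\le\frac12\tr(S'-S)$. Triangulate the probability simplex. Given $V_1$, let $V'$ be a vertex of the cell that contains $P(X=\cdot\mid V_1)$, chosen with barycentric probabilities. Then draw $X$ from the probability vector $V'$.

This preserves the law of $(X,V_1)$ and makes $X-V'-V_1$ a Markov chain. For a fine triangulation, uniform continuity of entropy gives $I(X;V'\mid V)\le\tr(S'-S)$. For each $B\succeq0$, the observation $(\bV,\uY_{S'+B})$ can be generated from $(\bV',\uY_{S+B})$. All three claims now follow from \eqref{eq:operational}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
The limit $\bar H=\lim\frac1nH(\bX\mid W)$ exists, because $\frac1nH(\bX\mid W,\uY_{s\Id})\to0$ as $s\to\infty$, uniformly in $n$. By Theorem~\ref{thm:formula}, the limiting entropy in the statement equals $\bar H-\cJ(S)$.

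Let $\delta>0$. Choose $S\prec S'\preceq S+\delta\Id$ such that $\cJ$ is differentiable at $S'$. Put $U_*=U_*(S')$, $A=S'+\Phi(\Id-U_*)$ and $A'=A+\delta\Id$. Let $i$ be a uniformly chosen node. As a covariate for $X_i$, take
\[
V^{(n)}=\big(i,\ W,\ X_1,\dots,X_{i-1},\ \text{the rows $i+1,\dots,n$ of }\uY_{A'}\big).
\]
Given $X_i$, it is independent of the covariates of node $i$ itself. It has two further properties. First, by the chain rule,
\begin{equation}\label{eq:chain}
H(X_i\mid V^{(n)},\uy_{A'})=\frac1nH(\bX\mid W,\uY_{A'}),
\end{equation}
where $\uy_{A'}$ belongs to node $i$. Second, for every $B\preceq A'$, the observation $(W,\uY_B)$ can be generated from $(V^{(n)},\uy_B)$.

Pass to a subsequence along which the law of the vector $P(X_i=\cdot\mid V^{(n)})$ converges. Let $V$ have the limit law, and draw $X$ from the probability vector $V$. Then $X\sim p$. For each $B$, the conditional entropy, the MMSE matrix and the risks given $(V^{(n)},\uy_B)$ are integrals of continuous functions against this law. So they converge to the corresponding quantities for $V$.

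By the second property, $M_V(B')\preceq2\nabla\cI(B')$ at all points of differentiability with $0\prec B'\preceq A'$. Letting $B'\downarrow B$, we get $M_V(B)\preceq M(B)$ for all $0\preceq B\preceq A$.

Now evaluate the quantities of $V$ at $S'$. Lemma~\ref{lem:compare} gives $U_V\preceq U_*$, and so $A_V\succeq A$. For every loss, the second property and Theorem~\ref{thm:formula}(iii) then give
\[
D^{S'}_\varphi(V)\le\lim_{n\to\infty}\Risk_\varphi(W,\uY_A)=\lim_{n\to\infty}\Risk_\varphi(W,\uY_{S'},\uG)\le\liminf_{n\to\infty}\Risk_\varphi(W,\uY_S,\uG).
\]

Since $M_V(A)\preceq M(A)=U_*$, \eqref{eq:comparable} gives $\cJ_V(S')\le\cI_V(A)+\Gamma(U_*)$. Together with \eqref{eq:chain}, this yields
\begin{align*}
\cH^S(V)\ge\cH^{S'}(V)&\ge H(X\mid V,\uy_{A})-\Gamma(U_*)\\
&\ge\bar H-\cI(A')-\Gamma(U_*)=\bar H-\cJ(S')-O(\delta)=\bar H-\cJ(S)-O(\delta).
\end{align*}
Take $\delta$ small and apply Lemma~\ref{lem:finite}. The statement about the MMSE matrix follows because $D_\varphi(V)=c^TU_Vc$ for $\varphi(\pi)=\var_\pi(c^TX)$.
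\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:proof3}

Write $O=(\uY_S,\uG)$.

\emph{Lower bounds.} Let $W$ be any sequence of covariates, and take $W'$ and $\cA_n$ from Lemma~\ref{lem:decomp}. Let
\[
r_n(w)=\cH_0-\tfrac1nH(\bX\mid O,W'=w),
\]
and let $e_n(w)$ be the value of $\Risk_\varphi(O)$ conditionally on $W'=w$.

Suppose that $(r_n(w_n),e_n(w_n))\to(r,e)$ along a subsequence, where $w_n\in\cA_n$. Along a further subsequence the conditional distributions are regular. For each $\epsilon>0$, Theorem~\ref{thm:dom} then provides a finite $V$ with $r(V)\le r+\epsilon$ and $D_\varphi(V)\le e$. Therefore every weak limit point of the law of $(r_n(W'),e_n(W'))$ is supported on
\begin{equation}\label{eq:region}
\{(r,e):r\ge0,\ e\ge D^*(r+)\}.
\end{equation}
Moreover,
\[
\E\,e_n(W')\le\Risk_\varphi(W,O),\qquad\E\,r_n(W')=\tfrac1nI(\bX;W\mid O)+o(1).
\]
The lower convex envelope of $D^*$, extended by continuity to zero, is continuous and nonincreasing, and its value at $r$ is at most $D^*(r+)$. Jensen's inequality now gives the lower bound on $\bar D_n(\rho)$.

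Suppose next that $W$ has at most $e^{n\rho}$ values. Then $W'$ has at most $e^{n\rho+o(n)}$ values. We have
\[
-\log P(\bX\mid O,W')\ge-\log P(\bX\mid O)+\log P(W'\mid O).
\]
By Theorem~\ref{thm:formula}(i) and the law of large numbers, $-\frac1n\log P(\bX\mid O)\to\cH_0$ in $L^1$. By \eqref{eq:tails}, the last term is at least $-n\rho$, up to an error that is $o(n)$ in $L^1$. Taking conditional expectations given $W'$, we get $\E(r_n(W')-\rho)_+\to0$. With \eqref{eq:region}, this proves that $\liminf D_n(\rho)\ge D^*(\rho+)$.

\emph{Upper bounds.} We use quantization and binning, as in \cite{wz}. By Lemma~\ref{lem:finite}, it is enough to show that every finite $V$ with $r(V)<\rho$ satisfies
\begin{equation}\label{eq:ach}
D_n(\rho)\le\Risk_\varphi(\bV,O)+o(1).
\end{equation}
Let $I_0=I(X;V)$ and $0<3\delta<\rho-r(V)$. Draw $\lceil e^{n(I_0+2\delta)}\rceil$ independent codewords $\bV(j)$ from the marginal law of $\bV$. Assign each index $j$ independently and uniformly to one of $\lfloor e^{n\rho}\rfloor$ bins.

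The encoder accepts each $j$ independently with probability
\[
\min\big\{1,\exp\big(\imath(\bX;\bV(j))-n(I_0+\delta)\big)\big\},
\]
where information densities are those of the memoryless model. Let $J$ be the first accepted index (or $1$ if there is none), and let $W$ be its bin. Since $\frac1n\imath(\bX;\bV)\to I_0$, some index is accepted with probability $1-o(1)$. For the same reason, the law of $(\bX,\bV(J),O)$ is within $o(1)$ of the law of $(\bX,\bV,O)$ in total variation.

Call $j$ plausible if $\imath(\bV(j);O)\ge n(I_0-r(V)-\delta)$. By Theorem~\ref{thm:formula}(i),
\[
\tfrac1n\imath(\bV;O)=\tfrac1n\imath(\bX;O)-\tfrac1n\imath(\bX;O\mid\bV)\to I_0-r(V)
\]
in probability. So $J$ is plausible with probability $1-o(1)$. Each fixed codeword is independent of $O$, and hence is plausible with probability at most $e^{-n(I_0-r(V)-\delta)}$. The bins are independent of everything else. The probability that another plausible index shares the bin of $J$ is therefore $O(e^{n(r(V)+3\delta-\rho)})=o(1)$.

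Thus $\bV(J)$ can be recovered from $(W,O)$ and the code with probability $1-o(1)$. A loss is a uniform limit of minima of finitely many linear functions, so the risk is uniformly continuous in total variation. Fixing the best realization of the code proves \eqref{eq:ach}.

Finally, choose between two such codes, with budgets $\rho_1$ and $\rho_2$, by a coin of bias $\vartheta$ that is included in $W$. Then $I(\bX;W\mid O)\le n(\vartheta\rho_1+(1-\vartheta)\rho_2)$, and the risks are averaged with the same weights. As the convex envelope is continuous on $(0,\infty)$, this gives the upper bound on $\bar D_n(\rho)$. \qed

\section{Proof of Corollary~\ref{cor:two}}\label{sec:proof4}

Suppose that $X$ has prior mean $\pm\tanh b$ and is observed through a Gaussian covariate with parameter $s>0$. The absolute posterior mean is $\tanh y$, where $y\ge0$ has density
\[
q_s(b,y)=\sqrt{\frac2{\pi s}}\;e^{-s/2-(b^2+y^2)/(2s)}\,\frac{\cosh y}{\cosh b}\,\cosh(by/s).
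\]
Integrating $\sech^2y$ against this density gives \eqref{eq:m}. Let $h(b,s)$ be the conditional entropy, which is the integral of $h(y,0)=h_2((1+\tanh y)/2)$.

\emph{Uniqueness of the fixed point.} We have $\sech y=\E\cos(\omega y)$, where $\omega$ has density $\frac12\sech(\pi\omega/2)$. With $z=s(1+\omega^2)/2$, this gives $m(b,s)=\E[\cos(\omega b)\sech(b)e^{-z}]$. Hence
\[
1-m+s\,\partial_sm=1-\E\big[\cos(\omega b)\sech(b)(1+z)e^{-z}\big]>0 .
\]
So $(1-m(b,s))/s$ is strictly decreasing in $s$, and there is at most one fixed point in $[0,1)$. The value $1$ is a fixed point only when $b=0$.

\emph{Concavity.} The kernel $\cosh(by/s)=\sum_j(by/s)^{2j}/(2j)!$ is totally positive, and therefore so is $q_s$. Its likelihood ratios are strictly monotone, so $m(b,s)$ is strictly decreasing in $b$. We claim that $h(b,s)$ is a concave function of $m(b,s)$.

For $s=0$ this follows from the series $h(b,0)=\log2-\sum_{j\ge1}(1-m(b,0))^j/(2j(2j-1))$. Thus, for any constants $c_0,c_1$, the function $c_0+c_1m(\cdot,0)-h(\cdot,0)$ has at most two sign changes. If it has two, its signs are $+,-,+$.

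A totally positive kernel does not increase the number of sign changes, and it preserves the order of the signs when their number is unchanged \cite[Chapter~5]{karlin}. So $c_0+c_1m(\cdot,s)-h(\cdot,s)$ never shows the signs $-,+,-$. This proves the claim.

\emph{Optimality.} Let $V$ be any channel. If $U_V=1$, then $V_0$ is at least as good and has rate zero. Otherwise let $s=\lambda(1-U_V)>0$, and write $|\E[X\mid V]|=\tanh b_V$. Then $U_V=\E\,m(b_V,s)$. Choose $b\in[0,\infty]$ with $m(b,s)=U_V$, and put $\theta=\tanh b$.

If $b=0$, then $b_V=0$ almost surely and $V$ is equivalent to $V_0$. If $b>0$, then $U_V$ is the only fixed point for $V_\theta$, so $U_{V_\theta}=U_V$. By concavity, $h(b,s)\ge\E\,h(b_V,s)$. In view of \eqref{eq:HD}, this means that $r(V_\theta)\le r(V)$. The formula for $D^*$ follows.

\emph{Small budgets.} Near $b=s=0$,
\[
1-m(b,s)=\theta^2+s-s^2+O(\theta^2s+s^3).
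\]
For $\lambda\le1$, the only fixed point at $\theta=0$ is therefore $1$, and so $U_{V_\theta}\to1$ as $\theta\to0$. The fixed point equation gives $1-U_{V_\theta}\sim\theta^2/(1-\lambda)$ for $\lambda<1$, and $1-U_{V_\theta}\sim\theta$ for $\lambda=1$. Substituting into
\[
\cJ_{V_\theta}(0)=\frac12\int_0^{\lambda(1-U_{V_\theta})}m(b,s)\,\dd s+\frac\lambda4U_{V_\theta}^2
\]
gives $\cJ_{V_\theta}(0)=\lambda/4+O(\theta^3)$. Hence $r(V_\theta)=I(X;V_\theta)+O(\theta^3)\sim\theta^2/2$. By \eqref{eq:operational}, $r(V_\theta)$ is nondecreasing in $\theta$, and the stated asymptotics follow.

If instead each label is revealed with probability $\theta^2$, the same expansions hold, but the rate is asymptotic to $\theta^2\log2$. This gives the factor $2\log2$ quoted in Section~\ref{sec:example}. \qed

\begin{thebibliography}{99}

\bibitem{holland} P.~W. Holland, K.~B. Laskey, and S.~Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, 1983.

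\bibitem{dam} Y.~Deshpande, E.~Abbe, and A.~Montanari, ``Asymptotic mutual information for the balanced binary stochastic block model,'' \emph{Information and Inference}, 2017.

\bibitem{lm} M.~Lelarge and L.~Miolane, ``Fundamental limits of symmetric low-rank matrix estimation,'' \emph{Probability Theory and Related Fields}, 2019.

\bibitem{rmv} G.~Reeves, V.~Mayya, and A.~Volfovsky, ``The geometry of community detection via the MMSE matrix,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{mr} V.~Mayya and G.~Reeves, ``Mutual information in community detection with covariate information and correlated networks,'' arXiv:1912.05375, 2019.

\bibitem{zmz} P.~Zhang, C.~Moore, and L.~Zdeborov\'a, ``Phase transitions in semisupervised clustering of sparse networks,'' \emph{Physical Review E}, 2014.

\bibitem{reeves} G.~Reeves, ``Information-theoretic limits for the matrix tensor product,'' \emph{IEEE Journal on Selected Areas in Information Theory}, 2020.

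\bibitem{cmx} H.-B. Chen, J.-C. Mourrat, and J.~Xia, ``Statistical inference of finite-rank tensors,'' \emph{Annales Henri Lebesgue}, 2022. arXiv:2104.05360.

\bibitem{yls} X.~Yang, B.~Lin, and S.~Sen, ``Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models,'' arXiv preprint, 2024.

\bibitem{ghl} S.~Gong, D.~Huang, and Z.~Li, ``Fundamental limits of community detection in contextual multi-layer stochastic block models,'' arXiv:2602.08173, 2026.

\bibitem{ysl} X.~Yang, S.~Sen, and Y.~M. Lu, ``Sharp spectral thresholds for multi-view spiked Wigner models,'' arXiv:2605.19894, 2026.

\bibitem{aubin} B.~Aubin, B.~Loureiro, A.~Maillard, F.~Krzakala, and L.~Zdeborov\'a, ``The spiked matrix model with generative priors,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{cx} H.-B. Chen and J.~Xia, ``Hamilton--Jacobi equations for inference of matrix tensor products,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 2022.

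\bibitem{kms} V.~Kanade, E.~Mossel, and T.~Schramm, ``Global and local information in clustering labeled block models,'' \emph{IEEE Transactions on Information Theory}, 2016.

\bibitem{saad} H.~Saad and A.~Nosratinia, ``Community detection with side information: Exact recovery under the stochastic block model,'' \emph{IEEE Journal of Selected Topics in Signal Processing}, 2018.

\bibitem{contextual} Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel, ``Contextual stochastic block models,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{gadde} A.~Gadde, E.~En Gad, S.~Avestimehr, and A.~Ortega, ``Active learning for community detection in stochastic block models,'' arXiv:1605.02372, 2016.

\bibitem{csz} H.~Cui, L.~Saglietti, and L.~Zdeborov\'a, ``Large deviations of semi-supervised learning in the stochastic block model,'' arXiv:2108.00847, 2021.

\bibitem{wz} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Transactions on Information Theory}, 1976.

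\bibitem{im} K.~Iwata and J.~Muramatsu, ``An information-spectrum approach to rate-distortion function with side information,'' \emph{IEICE Transactions on Fundamentals}, 2002.

\bibitem{aav} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, ``Compressing data on graphs with clusters,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{yjnp} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' in \emph{Proc. IEEE Information Theory Workshop}, 2012.

\bibitem{kru} S.~Kudekar, T.~Richardson, and R.~Urbanke, ``Wave-like solutions of general 1-D spatially coupled systems,'' \emph{IEEE Transactions on Information Theory}, 2015.

\bibitem{rpd} G.~Reeves, H.~D. Pfister, and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.

\bibitem{kxz} F.~Krzakala, J.~Xu, and L.~Zdeborov\'a, ``Mutual information in rank-one matrix estimation,'' in \emph{Proc. IEEE Information Theory Workshop}, 2016.

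\bibitem{tv} I.~Tal and A.~Vardy, ``How to construct polar codes,'' \emph{IEEE Transactions on Information Theory}, 2013.

\bibitem{karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\end{thebibliography}

\end{document}
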